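# The Fairness-Quality Trade-off in Euclidean Clustering: Polynomial in the Plane, Quasi-Polynomial from Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the trade-off between the cost and the fairness of a clustering be computed almost exactly, in time polynomial in both the number of points and the number of clusters? We answer this question for the Euclidean $k$-median cost in every fixed dimension $d\ge2$ except three. For any fixed number of groups and a general class of fairness objectives, we approximate the whole Pareto front within $1+\varepsilon$ in cost, with no loss in fairness, in time $2^{O(\log^{d-1}n)}$. In the plane this is a polynomial-time approximation scheme. Our main result is that quasi-polynomial time is necessary in higher dimensions. Under the Exponential Time Hypothesis there is an $\varepsilon_0>0$ such that, for every $d\ge4$, approximating fair $k$-median in $\mathbb R^d$ within $1+\varepsilon_0$ takes time $2^{(\log n)^{(d-1)/2-o(1)}}$. This holds for the standard proportion constraints and six disjoint groups. Unlike ordinary $k$-median, fair $k$-median therefore has no polynomial-time approximation scheme in any fixed dimension $d\ge4$.

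## 1 Introduction

When people are grouped around schools, clinics or transit stops, two things matter: how far they travel, and how the demographic groups are represented in each cluster. The two goals conflict, and a planner rarely knows in advance how much of one to give up for the other. Hakim, Stoica, Papadimitriou and Yannakakis [1] therefore proposed computing the *Pareto front* of cost and fairness. Their algorithm handles very general objectives, but with $k$ clusters and $l$ groups it takes time $O(kn^{l(k-1)})$, and it loses a factor of at least 3 in its cost guarantee when the centers are not given. They asked which objectives, beyond the sum and the maximum of imbalances, allow an approximate front to be found in polynomial time.

The most useful answer would give up no fairness and only a factor $1+\varepsilon$ in cost, since a larger factor can hide the very trade-off that the planner wants to see. The natural place to look for it is Euclidean space of fixed dimension, where ordinary $k$-median has a polynomial-time approximation scheme (PTAS) [11, 12]. We show that the answer depends on the dimension.

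### 1.1 Our contributions

We first give an algorithm for every objective that can be evaluated from a short summary of the clusters (Definition 2.1). For fixed $d$, $l$ and $\varepsilon$, and any $k$, it approximates the entire front in time $2^{O(\log^{d-1}n)}$ (Theorem 3.1). It covers all the objectives whose fronts are computed in [1]. For two of them, fairness is approximated within an inverse polynomial relative error, and for the rest it is preserved exactly (Theorem 3.2). In the plane this gives, to our knowledge, the first PTAS for fair $k$-median that violates no constraint and allows $k$ to be part of the input.

Our main contribution is a lower bound of the same form (Theorem 3.3). Under the Exponential Time Hypothesis (ETH), the picture for a small constant $\varepsilon$ is as follows.

| Dimension | Upper bound | Lower bound |
|---|---|---|
| $d=2$ | polynomial | |
| $d=3$ | $2^{O(\log^2 n)}$ | open |
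| $d\ge4$ | $2^{O(\log^{d-1}n)}$ | $2^{(\log n)^{(d-1)/2-o(1)}}$ |

The lower bound concerns a single point of the front, the cheapest clustering with no violation. It therefore survives any multiplicative loss in fairness. It holds whether the centers are given or chosen freely.

In geometric approximation, a quasi-polynomial scheme is often a first step towards a PTAS. The extra time comes from errors that accumulate over the $\log n$ levels of a quadtree, and a better analysis usually removes them. Our reduction shows that for fair clustering they cannot be removed. It places a small hard problem at each of many scales and makes all of these problems share one transportation cost, so that their small gaps add up to a constant.

### 1.2 Related work

Group fairness in clustering goes back to Chierichetti et al. [2]. Bera et al. [3] and Bercea et al. [4] introduced general proportion bounds and obtained constant factors with an additive violation. Esmaeili et al. [5] minimize the violation under a cost budget.

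Without violations, Dai, Makarychev and Vakilian [6] obtain ratio $O(\log k)$ in time $n^{O(l)}$, by dynamic programming over group counts on a tree embedding. We know of no better published polynomial-time ratio for general bounds, even in the plane. Vakilian [7] obtains $O(\log k)$ for pairwise fairness with any number of groups. In Euclidean space, Backurs et al. [8] give a fast logarithmic approximation for two groups, and $(1+\varepsilon)$-approximations are known in time exponential in $k$ [9].

Our algorithm adapts known tools. It combines the shifted quadtree of Arora [10] with the count vectors of [6]. Its closest predecessor is the work of Cohen-Addad [13] on uniform capacitated $k$-median, which gives a quasi-polynomial scheme in fixed dimension and a PTAS in the plane. The plan of compressing the portal counts to reach polynomial time in the plane appears there.

For unconstrained clustering in fixed dimension, lower bounds concern the dependence on $\varepsilon$ [14], as a PTAS exists. We know of no earlier result excluding a PTAS for fair $k$-median with a fixed number of groups in fixed dimension. Two ingredients of our reduction have precedents. Recursive substitution amplifies gaps for the longest path problem [15], and the fact that small turns cost only second-order length governs the Euclidean distortion of diamond graphs [16].

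## 2 Preliminaries

The data are a multiset $\mathcal X$ of $n$ points in $\mathbb R^d$, divided into $l$ disjoint groups. Both $d\ge2$ and $l$ are constants, while $k$ is part of the input. Running times omit factors polynomial in the input length.

**Clustering and assignment problems.** A clustering sends each point to one of at most $k$ centers. Its cost $c$ is the sum of the Euclidean distances travelled. In the *assignment problem* the centers are given. In the *clustering problem* they are chosen from a given multiset of candidates, or from all of $\mathbb R^d$. The *load* of a center is the vector in $\mathbb N^l$ that counts its points by group.

**Pareto front.** Let $f$ be a fairness objective, to be minimized. Following [1, 17], a set of clusterings is a *$(w_c,w_f)$-approximation* of the front if, for every clustering $\mathcal C$, it contains a $\mathcal C'$ with $c(\mathcal C')\le w_c\,c(\mathcal C)$ and $f(\mathcal C')\le w_f\,f(\mathcal C)$.

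**Fairness objectives.** Given bounds $\beta_a\le\alpha_a$, let $\Delta_a^C$ be the distance from the share of group $a$ in a nonempty cluster $C$ to the interval $[\beta_a,\alpha_a]$. The four *proportional violation* objectives [1, 5] are

- Group Utilitarian, $\sum_a\max_C\Delta_a^C$;
- Group Egalitarian, $\max_{a,C}\Delta_a^C$;
- Group Utilitarian-Sum, $\sum_{a,C}\Delta_a^C$;
- Group Egalitarian-Sum, $\max_a\sum_C\Delta_a^C$.

A clustering is *fair* if every $\Delta_a^C$ is zero, and *fair $k$-median* asks for the cheapest fair clustering.

For two groups, Balance is the smallest ratio of minority to majority in a cluster, and is to be maximized. Sum of Imbalances and Max Imbalance aggregate the absolute differences between the two counts.

**Definition 2.1 (Summaries).** A *summary* for $f$ is a finite commutative monoid $(\Gamma,\oplus)$ with a map $h$ from loads to $\Gamma$, such that $f$ is a function of $\bigoplus_i h(y_i)$, where the $y_i$ are the loads of the nonempty clusters. These operations must be computable in polynomial time.

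No convexity or mergeability is required. We assume that the summary also counts the nonempty clusters, which enlarges $\Gamma$ by a factor $O(n)$.

**Transportation norm.** A *measure* $\sigma$ assigns vectors in $\mathbb Z^l$ to finitely many points. We write $\|\sigma\|$ for the least cost of moving its positive part onto its negative part, separately for each group. It is infinite if some group has a nonzero total. It obeys the triangle inequality and is computed by minimum-cost flow. The cheapest assignment with prescribed loads costs $\|\text{points}-\text{loads}\|$.

## 3 Algorithms for Approximating the Pareto Front

Complete proofs are in Appendices A and B.

### 3.1 A Dynamic Programming Algorithm for the Entire Front

Each cube $Q$ of a quadtree reports a summary of its clusters to its parent. It also sends a *message*, which is a measure on its boundary describing where points leave and enter. Messages come from a small family $\mathcal M_Q$, constructed in Lemma A.1. Their positions are approximate, but their totals are exact.

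**Algorithm 1.** Do the following for every guess $B$ of the cost and every shift of the quadtree.

1. Rescale so that $B=16n\sqrt d/\varepsilon$. Move each point and candidate center to the center of its unit cube.
2. For a unit cube $Q$, list the pairs $(y,\gamma)$ of total load and summary that its centers can realize. Let $z_y$ be the measure that places the group counts of $Q$, minus $y$, at the center of $Q$. For $\sigma\in\mathcal M_Q$, let $T_Q[\sigma,\gamma]$ be the minimum of $\|z_y-\sigma\|$ over the listed pairs $(y,\gamma)$.
3. For a cube $Q$ with children $Q_i$, set
$$T_Q[\sigma,\gamma]=\min\Big\{\sum_iT_{Q_i}[\sigma_i,\gamma_i]+\Big\|\sum_i\sigma_i-\sigma\Big\|\ :\ \sigma_i\in\mathcal M_{Q_i},\ \bigoplus_i\gamma_i=\gamma\Big\}.$$
4. Combine the entries with $\sigma=0$ of the top cubes, one cube at a time. For each resulting summary with at most $k$ clusters, recover the loads and output their cheapest assignment.

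**Theorem 3.1.** *Let $f$ have a summary $\Gamma$ and let $0<\varepsilon\le1$. For both the assignment and the clustering problem, a $(1+\varepsilon,1)$-approximation of the Pareto front can be computed deterministically in time*
$$|\Gamma|^{O(1)}\,2^{O\left((\varepsilon^{-1}\log(n/\varepsilon))^{d-1}\right)}.$$

**Proof Sketch:** Draw any clustering as a set of segments from points to centers. The places where these segments cross a cube form an ideal message, and the ideal messages reproduce the cost. We move the crossings to a boundary grid with $m=O(\varepsilon^{-1}\log(n/\varepsilon))$ steps per side, and round their prefix sums along a walk through that grid. A constant number of bits per grid point then suffices. Each level loses a fraction $O(1/m)$ of the cost, and no load is ever rounded.

### 3.2 Approximating the Front for the Standard Objectives

**Theorem 3.2.** *In the plane, a $(1+\varepsilon,1)$-approximation of the front can be computed in time $(n/\varepsilon)^{O(1/\varepsilon)}$ for Balance, Sum of Imbalances, Max Imbalance, Group Utilitarian and Group Egalitarian. For Group Utilitarian-Sum and Group Egalitarian-Sum, a $(1+\varepsilon,1+\delta)$-approximation takes a further factor $\mathrm{poly}(1/\delta)$. For fixed $\varepsilon$, the same statements hold in $\mathbb R^d$ with time $2^{O(\log^{d-1}n)}$.*

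**Proof Sketch:** The first five objectives have summaries of polynomial size. The last two have such summaries once the violations are rounded.

### 3.3 Intractability

We use ETH in the form that 3-SAT with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ [18].

**Theorem 3.3.** *Assume ETH. There is an absolute constant $\varepsilon_0>0$ such that, for all $d\ge4$ and $\delta>0$, fair $k$-median in $\mathbb R^d$ with six groups has no $(1+\varepsilon_0)$-approximation running in time*
$$2^{(\log n)^{(d-1)/2-\delta}}.$$
*This holds for the assignment and the clustering problem. The same bound applies to computing a $(1+\varepsilon_0,w_f)$-approximation of the front, for any finite $w_f$ and any of the four proportional violation objectives.*

The proof passes through a problem that we call *two-option transport*. Its input consists of red, blue and green points, together with *sites*. Each site has a position and two permitted loads. A solution picks one load for each site and assigns the points so that every site receives exactly that load. Its cost is the total distance.

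**Lemma 3.4.** *There is an absolute constant $\eta\in(0,1/10)$ with the following property for every fixed $d\ge4$. From a 3-CNF formula with $\nu$ clauses one can construct, in time $2^{\nu^{2/(d-1)}\mathrm{polylog}\,\nu}$, a two-option instance in $\mathbb R^d$ and an integer $M$. If the formula is satisfiable, some solution costs at most $(1+2\eta)M$. Otherwise every solution costs at least $(1+9\eta)M$.*

**Proof Sketch:** The red and blue points encode $M$ walks between two locations at distance 1. A waypoint pays a reward if a prescribed number of walks pass through it, and the green points force the total reward to be large. The waypoints lie along nearly parallel wires that encode an exact cover problem with $N$ elements. Every wire is itself a bundle of thinner wires encoding the same problem, and so on for $t\approx N^{2/(d-1)}$ levels.

Let $K$ be a large constant. If there is no exact cover, a constant fraction of the walks must skip a waypoint or jump between wires at each level. This costs $\Omega(1/(Kt))$ per walk and level, hence $\Omega(1/K)$ in total. If there is an exact cover, the walks follow the wires. Each level then adds $O(1/(K^2t))$ to their mean squared slope, so they are only $O(1/K^2)$ longer than straight lines.

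**Lemma 3.5.** *Consider a two-option instance whose $J$ sites are distinct points of $(2\mathbb Z)^d$. Let $U$ be an integer that bounds $J$, the number of points and all load entries. In time $\mathrm{poly}(U)$ one can construct a data set with six groups, proportion bounds and $k$ centers such that:*

*(a) a two-option solution of cost $c$ gives a fair assignment to these centers of cost at most $c+J+1$;*

*(b) a fair clustering of cost $c\le U$, with any $k$ centers, gives a two-option solution of cost at most $c+1$.*

**Proof Sketch:** We replace each site by many heavy clusters that are very close together. Narrow proportion bounds leave each cluster one essential bit of freedom, and a divisibility condition forces all the bits of a site to agree. Flipping a bit rounds each color count up or down, in a direction that we control through the size of the cluster. These roundings add up to the difference between the two loads.

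## 4 Discussion

In the plane, the whole tr-off between $k$-median cost and fairness can be approximated in polynomial time. From dimension four on, even one of its endpoints needs quasi-polynomial time under ETH, and the exponent of $\log n$ in that time is determined up to a factor of two.

Several questions remain. Our reduction gives nothing in $\mathbb R^3$, where a PTAS may exist. It uses six groups and narrow bounds that depend on the input, so it does not cover two groups, fixed bounds or additive violations. Both theorems concern the $k$-median cost, and the algorithm does not extend to $k$-means as it stands. We also do not settle whether a constant factor is possible in general metrics for a fixed number of groups.

## A Complete Proofs

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *Let $Q$ be a cube of side $r$ and let $m\ge1$ be an integer. For some $q\le4d(m+1)^{d-1}$ there is an explicit family $\mathcal M_Q$ of at most $(3n^2 16^q)^l$ measures, containing $0$, with the following property. For every measure $\beta$ made of $X\le n$ signed unit masses on $\partial Q$, some $\sigma\in\mathcal M_Q$ satisfies $\|\beta-\sigma\|\le2\sqrt d\,Xr/m$.*

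*Proof.* The points of the grid of spacing $r/m$ on $\partial Q$ form a connected graph. Traversing a spanning tree gives a walk $p_1,\dots,p_q$ through all of them, with steps of length $r/m$.

We treat the groups separately, so let $X$ count the masses of one group. Move each mass to a nearest $p_i$, at total cost at most $\sqrt d\,Xr/m$. Let $b_i$ be the resulting weight at $p_i$, and let $g=\max(1,\lceil X/q\rceil)$. Round each prefix sum $b_1+\dots+b_i$ with $i<q$ down to a multiple of $g$, and keep the total. Each prefix sum changes by at most $g-1\le X/q$. Routing these changes along the walk costs at most $Xr/m$.

For $i<q$, the new weight at $p_i$ is $gc_i$, where $c_i$ is an integer with $|c_i|\le|b_i|/g+1$. Hence $\sum|c_i|\le2q$, and there are at most $2^q\binom{3q}{q}\le16^q$ such sequences. There are at most $n$ choices for $g$ and $3n$ for the total. ∎

Fix a clustering of cost $c$. If centers may lie anywhere, assume that they are placed optimally for its clusters.

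If $c=0$, each point sits at its center. We find all summaries of such clusterings by processing the centers at each location one at a time, and then combining the locations.

Otherwise $c$ is at least the smallest positive distance in the input. It is also at most $n$ times the largest distance. Polynomially many powers of two therefore include a $B$ with $B/2\le c\le B$.

Rescale and move the points as in Step 1. When centers may lie anywhere, give each unit cube $k$ candidates at its center. The move changes the cost of any assignment by at most $n\sqrt d\le\varepsilon c/8$. The new cost $c'$ of our clustering thus satisfies $c'\le(1+\varepsilon/8)c\le2B$.

Let $\Lambda$ be the least power of two that is at least $8\sqrt d\,B$. The top cubes are the cubes of side $\Lambda$ that contain a point, in a grid shifted by a vector of $\{0,\dots,\Lambda-1\}^d$. Their quadtrees have $L=1+\log_2\Lambda$ levels. We take $m=\lceil64dL/\varepsilon\rceil$ in Lemma A.1.

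**A good shift.** Draw a segment from each point to its center. Let $X_Q$ count the segments with exactly one end in $Q$, and let $r_Q$ be the side of $Q$. Under a uniform shift, the ends of a segment of length $s$ lie in different cubes of side $r$ with probability at most $\sqrt d\,s/r$.

Some segment therefore leaves a top cube with probability at most $1/4$. Also, $\mathbb E\sum_Qr_QX_Q\le2\sqrt d\,Lc'$. By Markov's inequality there is a shift for which no segment leaves a top cube and
$$\sum_Qr_QX_Q\le4\sqrt d\,Lc'.$$

**The table entry is small.** Each segment counted by $X_Q$ crosses $\partial Q$ once. Put a unit mass of its group at that crossing, positive if the point is inside $Q$ and negative if the center is. Call the resulting measure $\beta_Q$. It is zero for top cubes.

Evaluate Steps 2 and 3 with the true loads and the messages $\beta_Q$. The crossings cut each segment into consecutive pieces, and each piece contributes to exactly one term. The terms therefore sum to at most $c'$.

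Now replace each $\beta_Q$ by the message given by Lemma A.1. Each message occurs in at most two terms. The value computed for the summary of our clustering is thus at most
$$c'+\frac{4\sqrt d}{m}\sum_Qr_QX_Q\le(1+\varepsilon/4)c'.$$

**The output is good.** For the loads recovered in Step 4, the measures inside the norms telescope to $\text{points}-\text{loads}$. By the triangle inequality, these loads have an assignment that costs no more than the computed value. In the original positions it costs at most $(1+\varepsilon/4)(1+\varepsilon/8)c+\varepsilon c/8\le(1+\varepsilon)c$. It has the same summary as our clustering, and hence the same fairness.

There are $(n/\varepsilon)^{O(1)}$ shifts and cubes. Step 2 processes the centers of a cube one at a time, keeping at most $(n+1)^l|\Gamma|$ pairs. Step 3 enumerates $2^d$ table entries. The time bound follows from Lemma A.1. ∎

### A.2 Proof of Lemma 3.4

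Put $D=d-1$. We write points of $\mathbb R^d$ as $(\tau,x)$ with $x\in\mathbb R^D$, and call $\tau$ the *time*.

**Step 1: Exact cover.** We use Dinur's quasi-linear PCP theorem [19], followed by the degree reduction of [20]. Together they transform the formula, in polynomial time, into a 3-CNF formula of size $\nu\,\mathrm{polylog}\,\nu$ in which each variable occurs $O(1)$ times. Satisfiability is preserved. If the original is unsatisfiable, every assignment violates a constant fraction of the new clauses.

Create an element for each variable $x$, for each clause $C$, and for each triple $(C,x,a)$ with $x$ in $C$ and $a\in\{0,1\}$. Create two kinds of sets:

- for each $x$ and $a$, the set containing $x$ and all triples $(C,x,1-a)$;
- for each $C$ and each assignment $s$ of its variables that satisfies it, the set containing $C$ and its triples $(C,x,s(x))$.

A satisfying assignment gives an exact cover. Conversely, given any family of sets, read an assignment from the variables that are covered exactly once. If a clause, its variables and its triples are each covered exactly once, this assignment satisfies the clause.

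We obtain $N=\nu\,\mathrm{polylog}\,\nu$ elements and absolute constants $b$ and $\gamma\in(0,1]$. Each set has between 1 and $b$ elements, and each element lies in between 1 and $b$ sets. In the satisfiable case there is an exact cover. In the unsatisfiable case, every family $\mathcal Y$ of sets has at least $\gamma N$ elements that it does not cover exactly once, so
$$\Big(N-\Big|\bigcup\mathcal Y\Big|\Big)+\Big(\sum_{Y\in\mathcal Y}|Y|-\Big|\bigcup\mathcal Y\Big|\Big)\ge\gamma N.\tag{1}$$

Let $\Omega$ be the set of pairs $(v,Y)$ in which element $v$ lies in set $Y$. Fix the constants
$$K=\lceil10^7(1+b^2)/\gamma\rceil,\qquad\eta=(1+b^2)/K^2 .$$

**Step 2: One period of wiring.** Choose $w=O(N^{1/D})$, with $w\ge10K$, large enough for the following placement in the grid $\{0,\dots,w-1\}^D$. Give the elements distinct positions $g_v\in10K\mathbb Z^D$, and give the sets distinct positions $g_Y\in10K\mathbb Z^D$. Give each $\omega=(v,Y)$ a start within distance $b$ of $g_v$ and an end within distance $b$ of $g_Y$. All starts are distinct grid points, and so are all ends. Put
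$$R=2Dw,\qquad t=R^2,\qquad T=4Kt+6K.$$

Every permutation of this grid can be realized in $R$ rounds, where a round swaps tokens along a matching of grid edges [21]. Use this to move a token for each $\omega$ from its start to its end.

We perform a round continuously, in two linear halves. The tokens on a swapped edge pass its midpoint at displacements $+1/4$ and $-1/4$ along another coordinate axis. These two tokens stay at least $1/\sqrt5$ apart. Any other two stay at least $1/2$ apart, since disjoint grid edges and vertices are at distance at least 1.

Define $\varphi_\omega:[0,T]\to\mathbb R^D$, for $\omega=(v,Y)$, by the following schedule. All moves outside the routing are at constant speed.

| Duration | Motion |
|---|---|
| $K$ | rest at $0$ |
| $Kt$ | move to the start |
| $K+K$ | move to $g_v$ and back (interval $I_2$) |
| $2Kt$ | follow the routing, taking time $2KR$ per round |
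| $K+K$ | move to $g_Y$ and back (interval $I_3$) |
| $Kt$ | move to $0$ |
| $K$ | rest at $0$ |

Let $I_1=[0,2K]$ and $I_4=[T-2K,T]$. We call $I_1,\dots,I_4$ the *slots*, and the gap between $I_i$ and $I_{i+1}$ the *zone* $Z_i$. The speed is at most $b/K$ in $I_2\cup I_3$ and at most $1/(KR)$ elsewhere. Hence:

- **(P1)** $\varphi_\omega$ is piecewise linear with integer breakpoints and vanishes at $0$ and $T$. Moreover $|\varphi_\omega|\le R$, $|\varphi_\omega'|\le1$ and $\int|\varphi_\omega'|^2\le\eta T/t$.
- **(P2)** At the midpoints of the four slots, $\varphi_{(v,Y)}$ equals $0,\ g_v,\ g_Y,\ 0$.
- **(P3)** Distinct paths are at least $1/t$ apart at all times in the zones, and at least $1/3$ apart in $Z_2$.

**Step 3: Nesting the wires.** Set
$$T_1=1,\qquad u_j=T_j/T,\qquad T_{j+1}=u_j/(100t).$$
For $1\le j\le t+1$, cut $[0,1]$ into *periods* of level $j$, each of length $T_j$. For $j\le t$ we regard a period as a copy of $[0,T]$ scaled by $u_j$, with its four slots and three zones.

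The period of level 1 is *live*. A period of level $j+1$ is live if it lies in a zone of a live period of level $j$. From now on, "slot" means a slot of a live period, or an entire live period of level $t+1$. The slots partition $[0,1]$. For each $j\le t$, the live periods of level $j$ have total length
$$(1-8K/T)^{j-1}\ge(1-2/t)^t\ge1/10.\tag{2}$$

For each word $\pi$ over $\Omega$ of length at most $t$, we define a curve $x_\pi:[0,1]\to\mathbb R^D$. The empty word has the zero curve. If $\pi$ has length $j-1$, then $x_\pi$ will be linear on each period $P$ of level $j$. Call $P$ *active* for $\pi$ if $P$ is live and $|x_\pi'|\le1$ on $P$. On an active period that starts at time $\tau_0$, put
$$x_{\pi\omega}(\tau)=x_\pi(\tau)+u_j\,\varphi_\omega\big((\tau-\tau_0)/u_j\big).$$
Elsewhere put $x_{\pi\omega}=x_\pi$.

If a period is not active for $\pi$, no extension of $\pi$ changes the curve on it. So if $P$ is active for $\pi$, each period that encloses $P$ is active for the corresponding prefix of $\pi$. Words of length $t$ are called *full*. The curves have three properties.

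**(S1)** *Every $x_\pi$ is 2-Lipschitz, and $\int_0^1|x_\pi'|^2\le\eta$.*

A slope is changed only where its norm is at most 1, and the change has norm at most 1. The added slope has mean zero on each period, while the old slope is constant there. The two are thus orthogonal, and by (P1) each level adds at most $\eta/t$ to the integral.

**(S2)** *If $\pi$ has length $j-1$, the curve of every extension of $\pi$ stays within $T_j$ of $x_\pi$.*

Indeed, $\sum_{i\ge j}Ru_i\le T_j$.

**(S3)** *Let $P$ be a period of level $j$ that is active for $\pi$. Let $\theta,\theta'$ be full words, where $\theta$ extends $\pi$. If $\theta'$ does not extend $\pi$, then $|x_\theta-x_{\theta'}|\ge98T_j$ on $P$. If $\theta'$ extends $\pi$ and $\theta_j\ne\theta'_j$, then $|x_\theta-x_{\theta'}|\ge0.3u_j$ on zone $Z_2$ of $P$.*

For the first claim, let $i<j$ be the first position where the words differ. The period $P$ lies in a zone of an active period of level $i$. By (P3) and (S2), the distance is at least $u_i/t-2T_{i+1}=98T_{i+1}$. In the second claim it is at least $u_j/3-2T_{j+1}$.

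**Step 4: The instance.** Let
$$W=\lceil2/(\eta T_{t+1})\rceil,\qquad M=WN^t,\qquad\mu_j=WN^{t-j}.$$
For each $j\le t$, each $\pi\in\Omega^{j-1}$ and each period of level $j$ that is active for $\pi$, create a *block* of *waypoints* with *address* $\pi$. Each waypoint is placed at the midpoint $\tau$ of a slot and has a *demand*:

- in each of $I_1$ and $I_4$, a *gate* at $(\tau,x_\pi(\tau))$ with demand $N\mu_j$;
- in $I_2$, for each element $v$, a waypoint at $(\tau,x_\pi(\tau)+u_jg_v)$ with demand $\mu_j$;
- in $I_3$, for each set $Y$, a waypoint at $(\tau,x_\pi(\tau)+u_jg_Y)$ with demand $|Y|\mu_j$.

For each full word $\theta$ and each period of level $t+1$ that is active for it, create one more waypoint. It lies on the graph of $x_\theta$ at the midpoint of the period, and has address $\theta$ and demand $W$.

Write $\tau_p$ for the time of waypoint $p$, $M_p$ for its demand, and $\rho_p$ for half the length of its slot. We also use the points $A=(0,0)$ and $B=(1,0)$, with $\rho_A=\rho_B=0$. Any two distinct points among the waypoints, $A$ and $B$ satisfy
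$$|p-q|\ge\rho_p+\rho_q.\tag{3}$$
For different slots this follows from the times. Within one slot it follows from (S3) if the addresses differ, and from the spacing $10Ku_j$ if they agree.

A waypoint *belongs to* a full word $\theta$ if its address is a prefix of $\theta$ and, for an element or set of level $j$, that element or set occurs in the pair $\theta_j$. By (P2) it then lies on the graph of $x_\theta$. Every waypoint belongs to some word. If $p$ belongs to $\theta$ and $q$ belongs to $\theta'$, then (S1) gives
$$|x_\theta(\tau)-x_{\theta'}(\tau)|\le3|p-q|\qquad\text{for }\tau\in\{\tau_p,\tau_q\}.\tag{4}$$

We now list the points and sites, writing loads as (red, blue, green). Let $G=N^t/T_{t+1}$.

- There are $M$ red and $G$ green points at $A$, and $M$ blue points at $B$.
- At each waypoint $p$ there are $M_p$ red points, $M_p$ blue points and a site. Its loads are $(M_p,M_p,0)$ and $(0,0,2GM_p\rho_p/M)$; the last entry is an integer. If the second load is picked, we call $p$ *served*.
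- For each full word $\theta$ and each endpoint $\tau$ of a slot, there is a *stop* at $(\tau,x_\theta(\tau))$. This is a site with loads $0$ and $(W,W,0)$.
- At $A$ there are $\lfloor\eta G\rfloor$ sites with loads $0$ and $(0,0,1)$.

The size of the instance and the time to build it are $2^{O(t\log N)}=2^{\nu^{2/D}\mathrm{polylog}\,\nu}$.

Define the *reward* of a solution as $\sum_{p\text{ served}}M_p\rho_p$. The green points can be assigned if and only if the reward lies in $[(1-\eta)M/2,\ M/2]$. Assigning them costs at most $2G\le\eta M$.

**Step 5: The satisfiable case.** Fix an exact cover. Let $\Omega^*$ consist of the $N$ pairs $(v,Y)\in\Omega$ with $Y$ in the cover. Serve the waypoints that belong to some word of $(\Omega^*)^t$. Each served waypoint $p$ belongs to exactly $M_p/W$ of these $N^t$ words.

For each such word $\theta$, list $A$, the waypoints that belong to $\theta$, and $B$, in order of time. For consecutive entries $p$ and $q$, choose a stop of $\theta$ between them. Send to it $W$ red points from $p$ and $W$ blue points from $q$. Unserved waypoints keep their own points. All red and blue points are now assigned, and the cost for $\theta$ is at most
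$$W\int_0^1\sqrt{1+|x_\theta'|^2}\le W(1+\eta/2).$$

The slots of the waypoints of $\theta$ cover $[0,1]$, except for times at which $|x_\theta'|>1$. By (S1), those times have measure at most $\eta$. The reward therefore lies in $[(1-\eta)M/2,\ M/2]$, and the total cost is at most $(1+2\eta)M$.

**Step 6: The unsatisfiable case.** Take any solution. Each site receives equally many red and blue points. Pair them up, and regard a red point from $p$ paired with a blue point from $q$ as an arc from $p$ to $q$. These arcs decompose into $M$ walks from $A$ to $B$ and some closed walks. Shortcut all unserved waypoints, and discard closed walks that have no served waypoint. Call the remaining arcs *steps*, counted with multiplicity. Each served waypoint $p$ is visited exactly $M_p$ times.

A step from $p$ to $q$ accounts for a cost of at least
$$\mathrm{len}(p,q)=\max(|p-q|,\ \rho_p+\rho_q).$$
For $p\ne q$ this follows from (3). For $p=q$ it holds because every site that accepts red and blue points is at distance at least $\rho_p$ from the served waypoint $p$.

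Define the *excess* of a step by
$$2\,\mathrm{ex}(p,q)=\big[\mathrm{len}(p,q)-\rho_p-\rho_q\big]+\big[\mathrm{len}(p,q)-(\tau_q-\tau_p)\big].\tag{5}$$
Both brackets are nonnegative. Let $E$ be the total excess. Summing (5) over all steps gives
$$\text{cost}\ \ge\ E+\text{reward}+M/2\ \ge\ E+(1-\eta/2)M.\tag{6}$$

Let $P$ be a live period of level $j\le t$. Call a step *faulty for $P$* if its time interval meets $P$ and its excess is at least $u_j/100$. Let $F_P$ be the number of such steps.

**Claim A.2.** $F_P\ge\gamma M/3$.

*Proof.* In this proof, $I_i$ and $Z_i$ are the slots and zones of $P$. Call a step *clean* if its time interval meets $P$ and it is not faulty. Waypoints in the slots $I_i$ have $\rho=Ku_j$, and waypoints in the zones have $\rho\le u_j/200$. By (5), a clean step satisfies
$$|p-q|\le\rho_p+\rho_q+u_j/50.\tag{7}$$

A clean step cannot jump over a slot $I_i$, by (7). If it has an end in a slot $I_i$, it goes strictly forward in time, since otherwise the second bracket of (5) is at least $Ku_j$. Hence, for $i\le3$:

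- a clean step out of $I_i\cup Z_i$ ends in $Z_i\cup I_{i+1}$;
- a clean step into $Z_i\cup I_{i+1}$ starts in $I_i\cup Z_i$.

We make three further observations about clean steps with both ends in $P$.

1. *The two addresses have the same first $j-1$ letters.* By (7) we have $|p-q|\le T_j$, so this follows from (4) and (S3).
2. *If both ends are in $Z_2$, the addresses also have the same $j$-th letter.* Here $3|p-q|\le0.09u_j$, and we again apply (4) and (S3).
3. *If the step joins an element $v$ in $I_2$ to a waypoint in $Z_2$, then $v$ occurs in the $j$-th letter of that waypoint's address.* Here $3|p-q|\le6Ku_j$, while distinct elements of a block are at least $10Ku_j$ apart. Apply (4) at the midpoint of $I_2$. The same statement holds for sets in $I_3$.

By (7), no clean step joins $I_2$ directly to $I_3$. It follows that a sequence of clean steps from $I_1$ to $I_3$ stays with one block. A sequence of clean steps from $I_2$ to $I_3$ leads from an element to a set of the same block that contains it.

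Now consider a block in $P$ whose gate in $I_1$ is served. Let $\mathcal Y$ be the family of its served sets.

From each of the $N\mu_j$ visits to this gate, trace the walk forward until it reaches $I_3$ or takes a faulty step. One of these must happen, because the walk eventually reaches $B$ or returns to the gate. Say that the trace *fails* if it takes a faulty step. A trace that does not fail uses its own visit to an element of $\bigcup\mathcal Y$, so there are at most $\mu_j|\bigcup\mathcal Y|$ such traces.

Likewise, from each of the $\mu_j\sum_{Y\in\mathcal Y}|Y|$ visits to a served set, trace the walk backward until it reaches $I_2$ or takes a faulty step. Again at most $\mu_j|\bigcup\mathcal Y|$ traces do not fail.

By (1), at least $\gamma N\mu_j$ traces of this block fail. This is $\gamma$ times the number of visits to its gate.

Over all blocks in $P$, the forward traces share no step, and neither do the backward traces. At most $2F_P$ traces therefore fail in total. Every walk from $A$ to $B$ either visits a gate in $I_1$ or jumps over $I_1$ by a faulty step. So the gates in $I_1$ have at least $M-F_P$ visits. We conclude that $2F_P\ge\gamma(M-F_P)$. ∎

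It remains to show that the losses at different levels add up. Charge $u_j$ to a step for each live period of level $j$ for which it is faulty. By (2), Claim A.2 and $T\le5Kt$, the total charge is at least
$$\sum_{j=1}^t u_j\cdot\frac1{10T_j}\cdot\frac{\gamma M}3=\frac{\gamma Mt}{30T}\ge\frac{\gamma M}{150K}.$$

Consider a step of excess $e$. By (5), its time interval is covered by the slots of its two ends and one interval of length at most $2e$. A slot of level at least $j$ lies inside one period of level $j$. A slot of smaller level has no live period of level $j$ in its interior. The step therefore meets at most $8+2e/T_j$ live periods of level $j$. It is charged only at levels with $u_j\le100e$, and the $u_j$ decrease geometrically. Its total charge is at most
$$\sum_{j:\,u_j\le100e}u_j\Big(8+\frac{2e}{T_j}\Big)\le1600e+\frac{2t}{T}e\le1601e.$$

Hence $E\ge\gamma M/(10^6K)\ge10\eta M$. By (6), the cost is at least $(1+9\eta)M$. ∎

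### A.3 Proof of Lemma 3.5

Set
$$\kappa=2U+6,\qquad H=100\kappa U,\qquad\sigma=\frac1{24J\kappa^3H},\qquad L=\frac{100\kappa U}{\sigma}.$$
Thus $\kappa$ is even and divides $L$. The six groups are the three colors, indexed by $a=1,2,3$, and three new groups called *clock*, *marker* and *filler*. Let $(p_1,p_2,p_3)=(3,4,5)$.

**The bounds.** For a cluster of size $s$, put $v=s/H$ and $\lambda=v/(1250L)$. Suppose that it has $m$ clock points, $y$ markers and $z_a$ points of color $a$. We require
$$|m-v|\le\frac{\lambda}{10\kappa},\qquad-\lambda\le v-\kappa y\le3\lambda,\qquad\Big|z_a-v\Big(\frac12+\frac1{p_aL}\Big)\Big|\le\lambda.\tag{8}$$
Each condition confines one count between two fixed multiples of $s$, so these are proportion bounds. The filler has bounds 0 and 1.

A *type* is a choice of a sign for each color. By the Chinese remainder theorem, each type has an integer $n^*\in[600,660)$ with $n^*=p_ak_a\pm1$ for $a=1,2,3$. Here the $k_a$ are integers and the signs are those of the type.

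**Claim A.3.** *Fix a type, and consider a cluster with $|m-Ln^*|\le L/10$. If the cluster is fair, then $|m-v|\le0.053/\kappa$, the number $x=m-\kappa y$ is $0$ or $1$, and*
$$z_a=\kappa y/2+k_a+\begin{cases}x&\text{if color }a\text{ has sign }+,\\0&\text{otherwise.}\end{cases}\tag{9}$$
*Conversely, the cluster is fair if $x\in\{0,1\}$, (9) holds and $|m-v|\le0.04/\kappa$.*

*Proof.* In both directions $\lambda\in[0.47,0.53]$, which gives the statements about $|m-v|$. In particular $|m-v|<0.01$. The second condition of (8) is then equivalent to the integer $x$ being 0 or 1.

The third condition says that $z_a$ is within $\lambda$ of a number that differs by less than $0.04$ from
$$\kappa y/2+k_a+x/2\pm1/p_a .$$
This expression is within $1/3$ of the integer in (9), and at least $2/3$ from every other integer. So the third condition is equivalent to (9). ∎

**The data set.** Keep the original points. Give each site a *twin* at distance 1 along the first axis, with both of its loads equal to zero.

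Replace each site and each twin by a *gadget* of $\kappa$ *posts*. The posts lie on a line at spacing $\sigma$, and the first one is at the position of the site or twin. They are the $k=2J\kappa$ centers. If the two loads are $y^0$ and $y^1$, choose the types of the posts so that exactly $\kappa/2+y^1_a-y^0_a$ of them have sign $+$ in color $a$.

At each post place a fair cluster of size $Hm$, as described by Claim A.3. For a site take $m=Ln^*$, so that $x=0$. For a twin take $m=Ln^*+1$, so that $x=1$. Then delete $y^0_a$ points of each color $a$ from the first post. We call the points at the posts *residents*. There are $\mathrm{poly}(U)$ of them.

Suppose that the clusters of a gadget satisfy (9) and keep their total number of clock points. Then the sum of their bits $x$ is divisible by $\kappa$. There are $\kappa$ bits, so they are all equal, and we call their common value the *state* of the gadget.

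In state 1, the clusters hold one marker fewer than in state 0. By (9), they hold
$$-\kappa/2+(\kappa/2+y^1_a-y^0_a)=y^1_a-y^0_a$$
more points of color $a$. Therefore, *in state $x$ a gadget holds as many points of color $a$ as it has residents of that color, plus $y^x_a$.*

**Proof of (a).** Send each original point to the first post of its site. If the site uses $y^0$, its clusters and those of its twin are now fair.

If it uses $y^1$, put the site in state 1 and its twin in state 0. To do so, increase $m$ by 1 at every post of the site, and then decrease it by $\kappa$ at the first post. Make the opposite changes in the twin, and move one marker from the site to the twin.

The clock, marker and color totals of each gadget now agree with Claim A.3. Distribute its fillers so that every cluster except the first has size $Hm$. The first has size within $3U+1\le0.04H/\kappa$ of $Hm$. All the clusters are thus fair.

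The markers cost at most $J$. Each of the six counts at a post changes by at most $2\kappa H$, and moves inside a gadget have length at most $\kappa\sigma$. The remaining cost is at most $2J\cdot12\kappa^2H\cdot\kappa\sigma=1$.

**Proof of (b).** Each post has more than $L$ residents, and $L\sigma/4>U$. So each post has a center within distance $\sigma/4$. As there are only $k$ centers, it has exactly one, and there are no other centers.

A resident that is assigned to another post's center travels at least $\sigma/2$. There are at most $2U/\sigma\le L/50$ such residents, so Claim A.3 applies to every cluster.

A resident that is assigned to another gadget travels at least $1/2$, so there are at most $2U$ of these. Let $m_0$ be the original number of clock points of a gadget. The total size of its clusters is within $6U$ of $Hm_0$, allowing for the deleted points, the original points and these residents. By Claim A.3, it is also within $0.053H$ of $H$ times the number of clock points in its clusters. Since $6U+0.053H<H$, that number equals $m_0$. Every gadget is therefore in state 0 or state 1.

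Move all residents and centers to the first post of their gadget. Only the original points and the at most $2U$ residents that change gadgets can still have positive cost. The cost rises by at most $3U\cdot2\kappa\sigma\le1$.

In each color, the residents now cancel from the measure $\text{points}-\text{loads}$. What remains is the original points minus the load $y^x$ at each site, where $x$ is its state. Its transportation norm is at most $c+1$, which gives the required solution. ∎

### A.4 Proof of Theorem 3.3

Apply Lemma 3.4, and let the instance have $n_0$ points and $J$ sites. Multiply all coordinates by an integer $Z$. Round the points to integer positions and the sites to distinct even positions, moving each by $O(J)$. This changes the cost of any solution by $O(n_0J)$. Choose $Z=\Theta(n_0J/\eta)$ so that this change, plus $J+1$, is at most $\eta ZM$.

Now apply Lemma 3.5 with a polynomially bounded $U\ge2ZM$. If the formula is satisfiable, some fair assignment to the posts costs at most $(1+3\eta)ZM$. If it is not, every fair clustering with any $k$ centers costs at least $(1+8\eta)ZM$. A $(1+\eta)$-approximation for either the assignment or the clustering problem distinguishes these cases. We take $\varepsilon_0=\eta$.

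The data set has $\log n\le\nu^{2/(d-1)}\,\mathrm{polylog}\,\nu$, and it is built in time $2^{o(\nu)}$ because $d\ge4$. We may assume $\delta<1/2$. Then
$$(\log n)^{(d-1)/2-\delta}\le\nu^{1-2\delta/(d-1)}\,\mathrm{polylog}\,\nu=o(\nu),$$
so an algorithm with the stated running time would contradict ETH.

Finally, each proportional violation objective is zero exactly on the fair clusterings. A $(1+\varepsilon_0,w_f)$-approximation of its front therefore contains a fair clustering whose cost is within $1+\varepsilon_0$ of the optimum. ∎

## B Analyzing Fairness Objectives

*Proof of Theorem 3.2.* We give summaries of polynomial size and apply Theorem 3.1.

For Balance, $h$ is the minority-to-majority ratio and $\oplus$ is the minimum. There are $O(n^2)$ possible values. For Sum of Imbalances and Max Imbalance, $h$ is the imbalance, and $\oplus$ is addition capped at $n$ or the maximum, respectively.

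For Group Utilitarian and Group Egalitarian, $h$ is the vector $(\Delta_a^C)_a$ and $\oplus$ is the coordinatewise maximum. Each coordinate takes at most $(n+1)^2$ values.

For the two Sum objectives, assume $\delta\le1$. Clusterings with $f=0$ are handled by the Group Egalitarian summary. For a clustering with $f>0$, guess a power of two $F$ with $F/2\le f\le F$. There are polynomially many guesses.

Round each $\Delta_a^C$ up to a multiple of $\delta F/(2ln)$. Let $\oplus$ be coordinatewise addition, capped at the first such multiple above $2F$. This summary has size $\mathrm{poly}(n/\delta)$. At most $ln$ terms are rounded, so the chosen clustering has a rounded objective of at most $f+\delta F/2\le(1+\delta)f$, and it does not reach the cap. Any clustering with the same summary has a true objective of at most this value. ∎
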